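\documentclass[final]{siamltex}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{framed}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}

\title{Asynchronous prediction-correction for separable convex optimization: Optimal rates, up to constants, for every pattern of delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The faster prediction-correction framework of Zhang, Xia and Li [arXiv:2304.02465] has an $O(1/t)$ non-ergodic rate on multi-block problems when the blocks are updated in complete sweeps. In this paper a coordinator receives the results of the blocks in an arbitrary, unknown order, with unbounded delays. We replace the iteration counter by a clock $\theta$ computed from the past arrivals, and derive three algorithms. For linearly constrained problems, once $\theta\ge2$, the last iterate has error $O(1/\theta)$ with convex blocks and $O(1/\theta^2)$ with strongly convex blocks. For sums of smooth convex functions, an accelerated gradient method that starts from one gradient of each block has error $O(1/(1+\theta)^2)$. For every arrival sequence, these bounds are optimal up to absolute constants over classes of high-dimensional problems with bounded initial error. The lower bounds hold for all randomized algorithms, including those that know the whole sequence in advance and never use stale information.
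\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ASYNCHRONOUS PREDICTION-CORRECTION}{ASYNCHRONOUS PREDICTION-CORRECTION}

\section{Introduction}
The prediction-correction framework of He and Yuan \cite{HY} gives one proof of the $O(1/t)$ ergodic rate for the alternating direction method of multipliers (ADMM) and many related methods. Zhang, Xia and Li \cite{ZXL} moved this rate to the last iterate by evaluating the subdifferentials at a running average. Their framework contains a Gauss--Seidel method for any number of blocks, although the direct multi-block extension of ADMM can diverge \cite{CHYY}. Two-block methods with the same non-ergodic rate appeared earlier \cite{LL,Val}.

We consider the following two problems, each with $m\ge2$ blocks. The starting point is the origin, which can be arranged by a translation.

\begin{example}\label{E1}\rm
Linearly constrained separable optimization:
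\begin{equation}\label{P1}\tag{P1}
\min\Big\{f(x)=\sum_{i=1}^m f_i(x_i):\ Ax=\sum_{i=1}^mA_ix_i=b\Big\},
\end{equation}
where $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is closed, proper and convex and $b\in\R^l$. An oracle call to block $i$ returns a minimizer of $f_i(x_i)+\frac{\gamma}{2}\|A_ix_i-y\|^2$ and its value, for chosen $\gamma>0$ and $y$. As usual for ADMM, we assume that these subproblems are solvable. The class $\mathcal C(R,\Lambda,\mu)$ consists of the problems for which each $f_i-\frac\mu2\|A_i\cdot\|^2$ is convex and there is a pair $(x^*,\lambda^*)$ with
\[
Ax^*=b,\quad A_i^T\lambda^*\in\partial f_i(x_i^*),\quad \sum_i\|A_ix_i^*\|^2\le R^2,\quad\|\lambda^*\|\le\Lambda .
\]
Here $R,\Lambda>0$ and $\mu\ge0$. The error of a point is
\[
\err(x)=|f(x)-f(x^*)|+\Lambda\|Ax-b\|.
\]
\end{example}

\begin{example}\label{E2}\rm
The smooth finite sum:
\begin{equation}\label{P2}\tag{P2}
\min_{x\in\R^l}\Big\{F(x)=\sum_{i=1}^mF_i(x)\Big\},
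\end{equation}
where each $F_i$ is convex with $L$-Lipschitz gradient. The dual of \eqref{P1} has this form when $\mu>0$. An oracle call returns $F_i(x)$ and $\nabla F_i(x)$. The class $\mathcal F(R,L)$ consists of the problems that have a minimizer $x^*$ with $\|x^*\|\le R$ and $F(0)-F(x^*)\le LR^2$.
\end{example}

The usual reason for splitting such problems is that different workers hold the blocks. A rate counted in sweeps then describes a method that waits for the slowest worker in every sweep. If the workers report whenever they are ready, two questions arise. What accuracy does a given sequence of reports allow? Can one algorithm reach this accuracy without knowing the sequence?

Most analyses of asynchronous splitting assume a bound on the delays \cite{CHLW,CE,ARock,ZK}, and the rates that they give depend on this bound. The same holds for the incremental aggregated gradient method \cite{GOP}. Mishchenko et al.\ \cite{MIM} allow unbounded delays and measure progress in epochs, during each of which all workers report. Wu et al.\ \cite{Wu1,Wu2} adapt the step size to observed or growing delays. These gradient methods are not accelerated. Hannah et al.\ \cite{HFY} obtain acceleration for randomly sampled blocks. Zhang and Jaillet \cite{ZJ} obtain primal-dual rates that depend on an average of prescribed update periods.

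On the side of lower bounds, the order $1/t$ is optimal for splitting methods \cite{LL,WS}, and Woodworth et al.\ \cite{WWSMS} give bounds in terms of the depth and size of a parallel computation. Closest in aim to our work is Tyurin \cite{Tyu}, who finds tight time complexities for stochastic gradient methods under arbitrary worker speeds. There, asynchrony helps by supplying more samples. For exact oracles, we know of no earlier method for \eqref{P1} or \eqref{P2} with a matching lower bound for each sequence of reports. Table \ref{ta1} compares some of these results.

\begin{table}
\caption{Methods for separable problems and finite sums}\label{ta1}
\begin{center}\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
& Order of the blocks & Rate expressed through\\\hline
Zhang, Xia and Li \cite{ZXL} & complete sweeps & number of sweeps\\\hline
Zhang and Kwok \cite{ZK} & bounded delays & largest delay\\\hline
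Mishchenko et al.\ \cite{MIM} & arbitrary & number of epochs\\\hline
Zhang and Jaillet \cite{ZJ} & prescribed periods & average period\\\hline
{\bf This paper} & arbitrary, unknown & clock \eqref{clock}\\\hline
\end{tabular}
\end{center}
\end{table}

\noindent{\bf Contributions.}
\begin{itemize}
\item[1.] We define a clock $\theta_n$ that measures how much progress the first $n$ reports allow. It is updated by solving one scalar quadratic equation, and it drives an asynchronous prediction-correction framework that needs neither a delay bound nor a horizon.
\item[2.] For \eqref{P1} and $\theta_n\ge2$, the last iterate has error $O(R\Lambda/\theta_n)$ on $\mathcal C(R,\Lambda,0)$ and $O(\Lambda^2/(\mu\theta_n^2))$ on $\mathcal C(\Lambda/\mu,\Lambda,\mu)$. For \eqref{P2}, given the gradients $\nabla F_i(0)$, the error is $O(LR^2/(1+\theta_n)^2)$ on $\mathcal F(R,L)$. See Theorems \ref{T1}, \ref{T2} and \ref{T3}.
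\item[3.] The same theorems give matching lower bounds for \emph{every} sequence of reports, in sufficiently high dimension. They apply to randomized algorithms designed for that sequence and free of stale information. Thus ignorance of the future and staleness together cost only an absolute factor. This factor, which we have not optimized, does not depend on $m$ or on the delays.
\item[4.] We characterize the clock, up to absolute constants, by a variational formula in the cubes of the response times. If worker $i$ needs time $\tau_i$ per job, the clock at time $T\ge\max_i\tau_i$ is of order $T/(\sum_i\tau_i^2)^{1/2}$. Complete sweeps give only $T/(\sqrt m\max_i\tau_i)$.
\end{itemize}

\section{The faster framework and the asynchronous model}

\subsection{The averaging step of the faster framework}
In \cite{ZXL}, the subdifferential is evaluated at a point $\breve w^k$, and the linear terms at the extrapolated point $(\breve w^k-(1-\tau^k)\breve w^{k-1})/\tau^k$. The number $1/\tau^k$ increases by one per sweep. We use this device with arbitrary increments, separately in each block.

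\begin{lemma}\label{Lavg}
Let $h$ be convex, $W\ge0$, $\omega>0$ and $V=W+\omega$. Suppose that $A_i^Tg\in\partial h(\breve x^+)$, and put $z=(VA_i\breve x^+-WA_i\breve x)/\omega$. Then, for every $x$,
\[
Vh(\breve x^+)\le Wh(\breve x)+\omega h(x)+\omega\ip{g}{z-A_ix}.
\]
\end{lemma}
\begin{proof}
Add the subgradient inequalities for $\breve x$ and $x$ with weights $W$ and $\omega$.
\end{proof}

Here and below, a term with weight zero is omitted.

\subsection{Arrival sequences}
Worker $i$ holds block $i$. The workers contact a coordinator in an order $i_1,i_2,\dots$, called the \emph{arrival sequence}. On arrival, a worker hands in the result of the job that it took at its previous arrival, if any, and takes a new job. A job is at most one oracle call. \emph{State $t$} is the situation after $t$ arrivals. The sequence is arbitrary, and our algorithms learn $i_t$ only when it occurs.

We compare with a much stronger class. A \emph{clairvoyant algorithm} is given $i_1,\dots,i_n$ and may be randomized. It runs through the list $1,\dots,m,i_1,\dots,i_n$. At each entry it makes up to $J$ oracle calls to that block, each chosen using all earlier answers, where $J$ is any fixed integer. It then outputs a point. No linear-span restriction is imposed. Every asynchronous method that receives one result per arrival can be simulated in this way.

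\subsection{The clock}\label{sclock}
Give worker $i$ two stamps $w_i$ and $v_i$, initially zero. In state $t$ let
\begin{equation}\label{clock}
\theta_t=\max\Big\{\theta:\ \sum_{i=1}^m(\theta-w_i)_+^2\le1\Big\}.
\end{equation}
At arrival $t$, for $i=i_t$, set $w_i\leftarrow v_i$ and then $v_i\leftarrow\theta_{t-1}$. Thus $v_i$ is the clock at which the pending job was taken, and $w_i$ is the clock at which the last completed job was taken.

The right side of \eqref{clock} is nondecreasing in each $w_i$ and commutes with adding a common constant. By induction, $\theta_t$ is nondecreasing, $\theta_0=1/\sqrt m$, and in state $t$
\begin{equation}\label{tight}
\theta_t-1\le w_i\le v_i\le\theta_t,\qquad \sum_i(\theta_t-w_i)^2=1 .
\end{equation}

Fix $n$. Let $t_{i,1}<\dots<t_{i,K_i}$ be the arrivals of worker $i$ among the first $n$, and put $t_{i,0}=0$ and $t_{i,K_i+1}=n+1$. They divide the states $0,\dots,n$ into \emph{intervals} $I_{i,k}=\{t:t_{i,k-1}\le t<t_{i,k}\}$, $1\le k\le K_i+1$. Define
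\begin{equation}\label{ext}
\mathcal L_n=\min_\Delta\Big(\sum_{i,k}\Delta(I_{i,k})^3\Big)^{1/2},
\end{equation}
where $\Delta$ ranges over the probability measures on $\{0,\dots,n\}$. With $\theta_{-1}=0$ and $u_{i,-1}=0$, we also write
\[
u_{i,k}=\theta_{t_{i,k}-1},\qquad \omega_{i,k}=u_{i,k}-u_{i,k-1},\qquad Y_{i,k}=u_{i,k}-u_{i,k-2}.
\]
In the states of $I_{i,k}$ we have $w_i=u_{i,k-2}$ and $v_i=u_{i,k-1}$, and the segments $(\theta_{t-1},\theta_t]$ fill $(u_{i,k-1},u_{i,k}]$.

\begin{lemma}\label{Lclock}
For every arrival sequence and every $n$,
\begin{equation}\label{cubes}
\sum_{i,k}\omega_{i,k}Y_{i,k}^2\le3\theta_n,\qquad
\frac1{6\theta_n}\le\mathcal L_n\le\frac{\sqrt3}{\theta_n}.
\end{equation}
\end{lemma}
\begin{proof}
For $s\in(u_{i,k-1},u_{i,k}]$ put $y_i(s)=s-u_{i,k-2}$. By \eqref{tight}, $\sum_iy_i(s)^2\le1$ on $(0,\theta_n]$. The integral of $y_i^2$ over $(u_{i,k-1},u_{i,k}]$ is at least $\omega_{i,k}Y_{i,k}^2/3$, which gives the first inequality. Since $s-u_{i,k-2}\le y_i(s)$ on $(u_{i,k-2},u_{i,k}]$, and each $s$ lies in at most two of these ranges for fixed $i$,
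\[
\sum_{i,k}Y_{i,k}^3=3\sum_{i,k}\int_{u_{i,k-2}}^{u_{i,k}}(s-u_{i,k-2})^2\,ds\le6\theta_n .
\]
Now average the equality in \eqref{tight} with respect to any $\Delta$. By H\"older's inequality,
\[
1\le\sum_{i,k}\Delta(I_{i,k})Y_{i,k}^2\le(6\theta_n)^{2/3}\Big(\sum_{i,k}\Delta(I_{i,k})^3\Big)^{1/3}.
\]
This is the lower bound on $\mathcal L_n$. For the upper bound, take $\Delta(\{t\})=(\theta_t-\theta_{t-1})/\theta_n$. Then $\Delta(I_{i,k})=\omega_{i,k}/\theta_n$, and $\omega_{i,k}^3\le\omega_{i,k}Y_{i,k}^2$.
\end{proof}

So the clock, although computed online, is within a constant factor of the best measure of time chosen in hindsight.

\begin{corollary}\label{Cclock}
\begin{itemize}
\item[\textnormal{(1)}] If $i_1,\dots,i_n$ splits into $N$ consecutive pieces, each containing every worker, then $\theta_n\ge(N+1)/(6\sqrt m)$. For exactly $N$ Gauss--Seidel sweeps, also $\theta_n\le\sqrt3(N+1)/\sqrt m$.
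\item[\textnormal{(2)}] Suppose that $n$ arrivals occur in the time span $[0,T]$, and that those of worker $i$ cut it into pieces of lengths $\ell_{i,k}$. Then $\theta_n\ge\frac16T^{3/2}(\sum_{i,k}\ell_{i,k}^3)^{-1/2}$.
\item[\textnormal{(3)}] If worker $i$ arrives at the times $\tau_i,2\tau_i,\dots$ and $T\ge\max_i\tau_i$, then at time $T$ we have $T/(6\|\tau\|)\le\theta_n\le2\sqrt3\,T/\|\tau\|$.
\end{itemize}
\end{corollary}
\begin{proof}
We use \eqref{cubes}. For the lower bound in (1), let $\Delta$ be uniform on the $N+1$ states that bound the pieces. For (2), let $\Delta$ be proportional to the time spent in each state. The lower bound in (3) follows because $\sum_k\ell_{i,k}^3\le\tau_i^2T$. The upper bounds follow from $\mathcal L_n^2\ge\sum_i(K_i+1)^{-2}$, which holds by convexity.
\end{proof}

In particular, $\theta_n\to\infty$ whenever every worker arrives infinitely often.

\section{Asynchronous prediction-correction framework}
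The parameters are $r>0$, $\mu\ge0$, $\beta>0$ and an increasing function $\phi$ with $\phi(0)=0$. Put
\[
W_i=\phi(w_i),\qquad V_i=\phi(v_i),\qquad\rho_i=r+\mu W_i .
\]
The coordinator keeps a number $\Theta$ and vectors $S,S_i,G_i,Z_i\in\R^l$, all initially zero. They define the affine maps
\[
a_i(\lambda)=S-G_i-(\Theta-W_i)\lambda,\qquad d_i(\lambda)=S-S_i-(\Theta-V_i)\lambda .
\]

\begin{framed}
\noindent{\bf[Prediction step.]} Worker $i$, holding the job $(V_i,S_i)$, sets $\omega=V_i-W_i$ and finds $z,g\in\R^l$ such that
\begin{equation}\label{PS}\tag{APS}
(r+\mu V_i)z+G_i+\omega g=S_i .
\end{equation}
If $\omega=0$, it takes $g=0$ and makes no oracle call.

\smallskip
\noindent{\bf[Correction step.]} At arrival $t$, with $i=i_t$:

\noindent(a) Set $G_i\leftarrow G_i+\omega g$, $Z_i\leftarrow Z_i+\omega z$ and $W_i\leftarrow V_i$. Give the worker the new job $(V_i,S_i)\leftarrow(\Theta,S)$.

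\noindent(b) With $\Theta^+=\phi(\theta_t)$, let $\lambda^t$ solve
\begin{equation}\label{CS}\tag{ACS}
\frac{\lambda}{\beta}=\Theta^+b-\sum_{j}\Big[Z_j+\frac{(\Theta^+-W_j)a_j(\lambda)+(\Theta^+-V_j)d_j(\lambda)}{\rho_j}\Big].
\end{equation}
Set $S\leftarrow S+(\Theta^+-\Theta)\lambda^t$ and $\Theta\leftarrow\Theta^+$. Part (b) is also run once for $t=0$.
\end{framed}

The oracle supplies a second relation between $z$ and $g$, specified in Section \ref{S4}. We impose one condition on the parameters.

\begin{framed}
\noindent{\bf[Convergence condition.]} In every state $t$,
\begin{equation}\label{CC}\tag{CC}
\sum_i\frac{(\phi(\theta_t)-W_i)^2}{\rho_i}\le\frac1{4\beta}.
\end{equation}
\end{framed}

It holds for every arrival sequence under either of the following settings:
\begin{align}
&\mu=0,&&\beta=r/4,&&\phi(\theta)=\theta;\label{SA}\\
&r=\mu>0,&&\beta=\mu/36,&&\phi(\theta)=(1+\theta)^2-1.\label{SB}
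\end{align}
For \eqref{SA} this is \eqref{tight}. For \eqref{SB} we have $\rho_i=\mu(1+w_i)^2$, and $\theta_t\le w_i+1$ gives $\phi(\theta_t)-W_i\le3(1+w_i)(\theta_t-w_i)$.

\begin{remark}\rm
After the terms in $\lambda$ are collected, \eqref{CS} has a scalar coefficient, which is at least $1/(2\beta)$ by \eqref{CC}. The sums in \eqref{clock} and \eqref{CS} expand into a fixed number of running sums, in each of which one term changes per arrival. Hence the coordinator needs $O(l)$ operations per arrival.
\end{remark}

\subsection{The basic inequality}
Let $Q_i$ be the sum of $\omega(\ip gz+\frac\mu2\|z\|^2)$ over the jobs that worker $i$ has handed in, and put
\[
H_i(\lambda)=Q_i-\ip{\lambda}{Z_i}+\frac{\|a_i(\lambda)\|^2}{2\rho_i}.
\]

\begin{lemma}\label{Lbasic}
Under \eqref{CC}, in every state $t$ and for every $\lambda$,
\begin{equation}\label{basic}
\sum_iH_i(\lambda)+\frac{\|\lambda-\lambda^t\|^2}{4\beta}\le\frac{\|\lambda\|^2}{2\beta}+\ip{S-\Theta\lambda}{b}.
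\end{equation}
\end{lemma}
\begin{proof}
Consider the quadratic function
\[
\Psi(\lambda)=\frac{\|\lambda\|^2}{2\beta}+\ip{S-\Theta\lambda}{b}-\sum_i\Big[H_i(\lambda)+\frac{\|d_i(\lambda)\|^2}{2\rho_i}\Big].
\]
Initially $\Psi\ge0$. We show that both parts of the correction step preserve this.

For (a), fix $\lambda$. In terms of the values before the update, let $\rho=\rho_i$, $\rho'=\rho+\mu\omega$, $d=d_i(\lambda)$ and $\zeta=\omega(g+\mu z-\lambda)$. By \eqref{PS}, $a_i(\lambda)=d+\zeta+\rho z$. After the update, $a_i(\lambda)=d+\rho'z$, $d_i(\lambda)=0$ and $\rho_i=\rho'$. Thus $\Psi(\lambda)$ increases by
\begin{align*}
&-\ip\zeta z+\frac{\mu\omega}2\|z\|^2+\frac{\|d+\zeta+\rho z\|^2+\|d\|^2}{2\rho}-\frac{\|d+\rho'z\|^2}{2\rho'}\\
&\qquad=\frac{\|d+\zeta\|^2}{2\rho}+\Big(\frac1{2\rho}-\frac1{2\rho'}\Big)\|d\|^2\ge0 .
\end{align*}

For (b), let $\Psi^+$ be the new function. The vector $S-\Theta\lambda^t$ is unchanged, so the $a_j(\lambda^t)$ and $d_j(\lambda^t)$ are unchanged and $\Psi^+(\lambda^t)=\Psi(\lambda^t)\ge0$. For the same reason, \eqref{CS} states that $\nabla\Psi^+(\lambda^t)=0$. The Hessian of $\Psi^+$ is the identity times
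\[
\frac1\beta-\sum_j\frac{(\Theta^+-W_j)^2+(\Theta^+-V_j)^2}{\rho_j}\ge\frac1{2\beta},
\]
by \eqref{CC} and $W_j\le V_j\le\Theta^+$. Therefore $\Psi^+(\lambda)\ge\|\lambda-\lambda^t\|^2/(4\beta)$, which also gives \eqref{basic}.
\end{proof}

The terms $\|d_i\|^2$ set aside energy for the jobs in transit. This idea comes from the scattering treatment of delays in control theory \cite{AS}.

\subsection{Hard instances for a given arrival sequence}\label{shard}
Fix $i_1,\dots,i_n$ and form the padded list
\[
(j_1,\dots,j_{n'})=(1,\dots,m,\ i_1,\dots,i_n,\ 1,\dots,m),\qquad n'=n+2m .
\]
The last $m$ entries will represent the output. Let $T_i=\{t:j_t=i\}$. Number the coordinates of $\R^{n'+1}$ by $k=0,\dots,n'$, and let $P_t$ be the projection onto the coordinates $k<t$. The next lemma turns the clock into the data of a hard problem.

\begin{lemma}\label{Lcert}
Let $0<\varepsilon\le1/(250\theta_n)$. There are $q,p_1,\dots,p_m\in\R^{n'+1}$ with
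\[
\|q\|\le1,\quad\sum_i\|p_i\|^2\le1,\quad\sum_ip_i=0,\quad
\ip{P_tq}{p_i}\le-\frac\varepsilon m\ \ \text{for all }i\text{ and }t\in T_i.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the clock of the padded list.} After its first $m$ entries, all stamps are at most $\theta_0$. By monotonicity of \eqref{clock}, its stamps and clock then exceed those of the original sequence by at most $\theta_0$. After the last $m$ entries, every $w_i$ is at most $\theta_n+\theta_0$. So the final clock is at most $\theta_n+2\theta_0\le3\theta_n$. By Lemma \ref{Lclock}, the quantity \eqref{ext} of the padded list satisfies $\mathcal L'\ge1/(18\theta_n)$.

\emph{Step 2: no choice of weights keeps the blocks level.} Let $\alpha_t\ge0$ satisfy $\sum_{t\in T_i}\alpha_t=1$ for each $i$. Put
\[
X_i(k)=\sum_{t\in T_i,\,t\le k}\alpha_t,\qquad y_i(k)=X_i(k)-\frac1m\sum_jX_j(k).
\]
The numbers $\delta_t=\alpha_t/m$ sum to one, so
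\begin{equation}\label{trap}
\max_k\|y(k)\|^2\ge\sum_i\sum_{t=1}^{n'}\delta_t\,\frac{y_i(t-1)^2+y_i(t)^2}2 .
\end{equation}
Set $\delta_{n'+1}=0$ and let $\Delta$ give mass $\delta_t$ to state $t-1$. Consider an interval $I_{i,k}$ of the padded list. Its mass is $\ell'+\ell''$, where $\ell'$ is the sum of $\delta_t$ over $t_{i,k-1}<t<t_{i,k}$, and $\ell''=\delta_{t_{i,k}}$.

At each step counted in $\ell'$, $y_i$ decreases by $\delta_t$. The trapezoidal rule overestimates the integral of a convex function, so these steps contribute at least $(\ell')^3/12$ to the $i$th sum in \eqref{trap}. At step $t_{i,k}$, if present, $y_i$ increases by $(m-1)\ell''\ge\ell''$, which contributes at least $(\ell'')^3/4$. The total is at least $\Delta(I_{i,k})^3/48$. Hence, for every $\alpha$,
\begin{equation}\label{spread}
\max_k\|y(k)\|\ge\mathcal L'/\sqrt{48}\ge1/(125\theta_n)\ge2\varepsilon .
\end{equation}

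\emph{Step 3: duality.} Let $\mathcal S$ be the compact convex set of families $s_0,\dots,s_{n'}\in\R^m$ such that each $s_k$ has coordinate sum zero and $\sum_k\|s_k\|\le1$. For $s\in\mathcal S$ put $\kappa_i=\max_{t\in T_i}\sum_{k<t}s_{k,i}$. The function $\sum_k\ip{X(k)}{s_k}$ is bilinear in $(\alpha,s)$. Its maximum over $s$ is $\max_k\|y(k)\|$. It also equals $-\sum_i\sum_{t\in T_i}\alpha_t\sum_{k<t}s_{k,i}$, so its minimum over $\alpha$ is $-\sum_i\kappa_i$. By the minimax theorem and \eqref{spread}, some $s\in\mathcal S$ has $\bar\kappa:=\frac1m\sum_i\kappa_i\le-2\varepsilon/m$.

Since $|\kappa_i|\le\sum_k|s_{k,i}|$, we have $\|\kappa-\bar\kappa\mathbf 1\|\le\|\kappa\|\le1$. Subtract $\kappa-\bar\kappa\mathbf1$ from $s_0$ and then halve all $s_k$. The new family lies in $\mathcal S$ and has $\kappa_i\le-\varepsilon/m$ for every $i$. Finally, let $q$ have coordinates $q_k=\|s_k\|^{1/2}$ and let $p_i$ have coordinates $s_{k,i}/q_k$, with $0/0=0$.
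\end{proof}

We hide these vectors in maxima of affine functions with a random rotation, following \cite{NY,WS}. Let $O:\R^{n'+1}\to\R^D$ be a uniformly random linear isometry. Given $\xi_i\in\R^{n'+1}$ and $\sigma,\eta,\varrho>0$, define
\begin{equation}\label{hard}
h_i(y)=\max\Big\{0,\ \max_{t\in T_i}\big[\ip{OP_t\xi_i}{y}+\sigma-\eta t\big]\Big\}\quad\text{if }\|y\|\le\varrho,
\end{equation}
and $h_i(y)=+\infty$ otherwise.

\begin{lemma}\label{Lhide}
Suppose that at each stage $t=1,\dots,n'$ a randomized algorithm obtains at most $J$ proximal points of $h_{j_t}$, with their values, and then names a point $y_t$ with $\|y_t\|\le\varrho$. With probability $1-O(1/D)$, uniformly over such algorithms,
\begin{equation}\label{hidden}
h_{j_t}(y_t)\ge\ip{O\xi_{j_t}}{y_t}+\sigma-\eta(n'+1)\qquad\text{for all }t.
\end{equation}
\end{lemma}
\begin{proof}
Consider a modified run in which stage $t$ uses the function $h_{j_t}^t$ obtained by deleting the pieces with index greater than $t$. Each proximal or named point $y$ of stage $t$ has norm at most $\varrho$, and it is determined by $OP_t$ and the random seed. Conditionally on these, for $\nu\in\ker P_t$ the vector $O\nu$ is uniform on a sphere of radius $\|\nu\|$ in a space of dimension $D-t$. So $\mathbb E\ip{O\nu}y^2\le\varrho^2\|\nu\|^2/(D-t)$. By Chebyshev's inequality and a union bound, with probability $1-O(1/D)$,
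\[
|\ip{O(P_{t'}-P_t)\xi_{j_t}}{y}|<\eta
\]
for all $t<t'\le n'+1$ and all points $y$ of stage $t$.

On this event, every deleted piece lies below piece $t$ at $y$, so $h_{j_t}(y)=h_{j_t}^t(y)$. As $h_{j_t}\ge h_{j_t}^t$ everywhere, each proximal point of the modified run is also the proximal point of $h_{j_t}$. The two runs therefore coincide. Piece $t$ and the case $t'=n'+1$ give \eqref{hidden}.
\end{proof}

\section{Applications}\label{S4}
We derive three algorithms and prove that each is optimal up to a constant. Below, $c>0$ is an absolute constant. The phrase \emph{every clairvoyant algorithm has error at least $e$} means the following. For each $i_1,\dots,i_n$ and $J$, all sufficiently large dimensions $D$, and each clairvoyant algorithm, the class contains a problem with $l=D$ on which the expected error is at least $e$.

\subsection{Asynchronous ADMM-type algorithm for \eqref{P1}}
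We state the algorithm for $\mu\ge0$, so that it also serves the next subsection. Put $\tilde f_i=f_i-\frac\mu2\|A_i\cdot\|^2$.

\begin{framed}
\noindent{\bf[Prediction step.]} If $\omega=V_i-W_i>0$, worker $i$ sets $\rho'=r+\mu V_i$ and computes
\begin{equation}\label{sub}
\breve x_i\in\arg\min_{x_i}\Big\{\tilde f_i(x_i)+\frac{\rho'}{2V_i}\Big\|\frac{V_iA_ix_i-Z_i}{\omega}-\frac{S_i-G_i}{\rho'}\Big\|^2\Big\}.
\end{equation}
It sets $z=(V_iA_i\breve x_i-Z_i)/\omega$ and takes $g$ from \eqref{PS}.

\smallskip
\noindent{\bf[Correction step.]} Apply (a) and (b). The iterate $\breve x^n$ consists of the latest point $\breve x_i$ that each worker has handed in.
\end{framed}

Since $\rho'V_i/\omega^2>\mu$, problem \eqref{sub} is one oracle call for $f_i$. Its optimality condition is $A_i^Tg\in\partial\tilde f_i(\breve x_i)$, and after the result is handed in we have $Z_i=W_iA_i\breve x_i$. For the current iterate, write
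\[
p_i^*=A_ix_i^*,\quad e_i=A_i\breve x_i-p_i^*,\quad
\Gamma_i=f_i(\breve x_i)-f_i(x_i^*)-\ip{\lambda^*}{e_i}\ge\frac\mu2\|e_i\|^2,
\]
and let $E=\Lambda^2/(2\beta)+rR^2/2$.

\begin{lemma}\label{Lenergy}
Let the problem belong to $\mathcal C(R,\Lambda,\mu)$ and let \eqref{CC} hold. In every state $t$,
\begin{equation}\label{energy}
\sum_i\Big[W_i\Gamma_i+\frac{\|a_i(\lambda^*)-\rho_ip_i^*\|^2}{2\rho_i}\Big]+\frac{\|\lambda^t-\lambda^*\|^2}{4\beta}\le E .
\end{equation}
If all $W_i$ are positive, then also
\begin{align}
\Theta\|A\breve x-b\|&\le\sqrt{8E/\beta}+\Big(\frac1{4\beta}\sum_i\rho_i\|e_i\|^2\Big)^{1/2},\label{feas}\\
\err(\breve x)&\le E/\min_iW_i+2\Lambda\|A\breve x-b\|.\label{obj}
\end{align}
\end{lemma}
\begin{proof}
Sum Lemma \ref{Lavg} for $h=\tilde f_i$ and $x=x_i^*$ over the jobs handed in by worker $i$. By Jensen's inequality $W_i\|A_i\breve x_i\|^2\le\sum\omega\|z\|^2$, and so
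\[
W_i[f_i(\breve x_i)-f_i(x_i^*)]\le Q_i-\ip{G_i}{p_i^*}-\frac{\mu W_i}2\|p_i^*\|^2 .
\]
Subtract $\ip\lambda{W_ie_i}$, use $W_i\lambda-G_i=a_i(\lambda)-(S-\Theta\lambda)$, and complete the square:
\[
W_i[\Gamma_i-\ip{\lambda-\lambda^*}{e_i}]+\frac{\|a_i(\lambda)-\rho_ip_i^*\|^2}{2\rho_i}
\le H_i(\lambda)+\frac r2\|p_i^*\|^2-\ip{S-\Theta\lambda}{p_i^*}.
\]
Sum over $i$, and apply $\sum_ip_i^*=b$ and \eqref{basic}. The choice $\lambda=\lambda^*$ gives \eqref{energy}.

The choice $\lambda=\lambda^*-\nu$ with $\|\nu\|=\sqrt{2\beta E}\ge\|\lambda^*\|$ gives $\ip\nu{\sum_iW_ie_i}\le4E$. Hence $\|\sum_iW_ie_i\|\le\sqrt{8E/\beta}$. Now \eqref{feas} follows from
\[
\Theta(A\breve x-b)=\sum_iW_ie_i+\sum_i(\Theta-W_i)e_i,
\]
the Cauchy--Schwarz inequality and \eqref{CC}. Finally, \eqref{obj} follows from \eqref{energy} and $f(\breve x)-f(x^*)=\sum_i\Gamma_i+\ip{\lambda^*}{A\breve x-b}$.
\end{proof}

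\begin{theorem}[convex blocks]\label{T1}
Consider the class $\mathcal C(R,\Lambda,0)$ and any arrival sequence. Let $\underline w=\min_iw_i$ in state $n$.
\begin{itemize}
\item[\textnormal{(1)}] With the setting \eqref{SA} and $r=2\Lambda/R$, we have $\err(\breve x^n)\le24R\Lambda/\underline w$ whenever $\underline w>0$. In particular,
\[
\err(\breve x^n)\le48R\Lambda/\theta_n\qquad\text{whenever }\theta_n\ge2 .
\]
\item[\textnormal{(2)}] Every clairvoyant algorithm has error at least $cR\Lambda/\theta_n$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of (1). Here $E=2R\Lambda$. In view of \eqref{feas}, we need to bound $\sum_i\|e_i\|^2$.

Put $\lambda(s)=\lambda^t$ for $s\in(\theta_{t-1},\theta_t]$. Then $S=\int_0^{\theta_t}\lambda(s)\,ds$ in state $t$, and $\|\lambda(s)-\lambda^*\|\le\sqrt{rE}$ by \eqref{energy}. Fix a worker and drop the index $i$ from the notation of Section \ref{sclock}. The job taken at its $k$th arrival has $V_i=u_k$ and weight $\omega_k$. Denote its results by $z_k$, $g_k$ and $\Gamma_k$, with $z_0=z_{-1}=0$. By \eqref{PS}, after this job is handed in,
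\begin{equation}\label{zk}
rz_k+G_i=\int_0^{u_k}\lambda(s)\,ds .
\end{equation}
Taking differences gives $\omega_k(g_k-\lambda^*)=\nu-r(z_k-p_i^*)$, where
\[
\nu=r(z_{k-1}-p_i^*)+\int_{u_{k-1}}^{u_k}(\lambda(s)-\lambda^*)\,ds .
\]
Let $M_k=(u_k\Gamma_k+\frac r2\|z_k-p_i^*\|^2)^{1/2}$. By Lemma \ref{Lavg},
\[
M_k^2\le u_{k-1}\Gamma_{k-1}+\ip\nu{z_k-p_i^*}-\frac r2\|z_k-p_i^*\|^2\le u_{k-1}\Gamma_{k-1}+\frac{\|\nu\|^2}{2r}.
\]
The triangle inequality then gives
\begin{equation}\label{grow}
M_k\le M_{k-1}+\omega_k\sqrt{E/2}.
\end{equation}
This also holds if $\omega_k=0$, since then nothing changes.

For $s\in(\theta_{t-1},\theta_t]$, let $B_i(s)^2$ be the $i$th bracket of \eqref{energy} in state $t$, so that $\sum_iB_i(s)^2\le E$. If $s\in(u_{k-1},u_k]$, the last job handed in by state $t$ is job $k-2$, and $\theta_t\le u_k$. By \eqref{zk},
\[
a_i(\lambda^*)=rz_{k-2}+\int_{u_{k-2}}^{\theta_t}(\lambda(s')-\lambda^*)\,ds' .
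\]
Therefore $M_{k-2}\le B_i(s)+Y_k\sqrt{E/2}$, and two applications of \eqref{grow} give $M_k\le B_i(s)+Y_k\sqrt{2E}$. Integrate the square of this bound over the levels of all jobs handed in by state $n$. Minkowski's inequality and \eqref{cubes} yield
\[
\sum_{i,k}\omega_{i,k}M_{i,k}^2\le\big(\sqrt{E\theta_n}+\sqrt{6E\theta_n}\big)^2\le12E\theta_n .
\]
Since $A_i\breve x_i$ is the weighted mean of the $z_k$, Jensen's inequality gives $r\sum_i\|e_i\|^2\le24E\theta_n/\underline w$. Now $E/\beta=4R^2$ and $\underline w\le\theta_n$, so \eqref{feas} gives $\|A\breve x^n-b\|\le11R/\underline w$. The first claim follows from \eqref{obj}, and the second from $\underline w\ge\theta_n-1$.

\noindent Proof of (2). We treat all $\mu\ge0$ for later use. Let $\varepsilon=1/(250\theta_n)$, take $q,p_i$ from Lemma \ref{Lcert}, and let $0<R'\le R$. In \eqref{hard} choose
\[
\xi_i=\Lambda q,\qquad\sigma=\Lambda R'\varepsilon/m,\qquad\varrho=2R'.
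\]
Set $f_i=h_i+\frac\mu2\|\cdot\|^2$, $A_i=I_D$ and $b=0$. An oracle call for $f_i$ reduces to one proximal point of $h_i$.

The point with blocks $R'Op_i$ is feasible, and $h_i(R'Op_i)=0$ by Lemma \ref{Lcert}. Hence the optimal value is at most $\mu R'^2/2$. If $\mu=0$, this point is optimal with $\lambda^*=0$. If $\mu>0$, the minimizer satisfies $\sum_i\|x_i^*\|^2\le R'^2$ and so is interior to the balls. Thus there is a multiplier with $\lambda^*-\mu x_i^*\in\partial h_i(x_i^*)$, and these subgradients have norm at most $\Lambda$. Averaging over $i$ gives $\|\lambda^*\|\le\Lambda$. In both cases the problem lies in $\mathcal C(R,\Lambda,\mu)$.

Let $\hat x$ be the output. If some $\|\hat x_i\|$ exceeds $\varrho$, the error is infinite. Otherwise, name $\hat x_1,\dots,\hat x_m$ in the last $m$ stages of Lemma \ref{Lhide}. Summing \eqref{hidden} and using $\|q\|\le1$, we find that with probability $1-O(1/D)$,
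\begin{equation}\label{low}
\err(\hat x)\ge\sum_ih_i(\hat x_i)-\frac{\mu R'^2}2+\Lambda\Big\|\sum_i\hat x_i\Big\|
\ge\Lambda R'\varepsilon-\frac{\mu R'^2}2-m\eta(n'+1).
\end{equation}
For $\mu=0$ take $R'=R$, then $\eta$ small and $D$ large. As the error is nonnegative, its expectation over $O$ and the seed is at least $R\Lambda\varepsilon/2$. The same bound therefore holds for some fixed $O$.
\end{proof}

\begin{remark}\rm
The algorithm uses $R$ and $\Lambda$ only through their ratio, which plays the role of the ADMM penalty. For any $r>0$, the theorem applies after $R$ or $\Lambda$ is enlarged.
\end{remark}

\subsection{Accelerated algorithm for \eqref{P1} with strongly convex blocks}
The same steps, with a different setting, square the rate.

\begin{theorem}[strongly convex blocks]\label{T2}
Consider the class $\mathcal C(\Lambda/\mu,\Lambda,\mu)$ with $\mu>0$, any arrival sequence, and any $n$ with $\theta_n\ge2$.
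\begin{itemize}
\item[\textnormal{(1)}] With the setting \eqref{SB}, we have $\err(\breve x^n)\le225\Lambda^2/(\mu\theta_n^2)$.
\item[\textnormal{(2)}] Every clairvoyant algorithm has error at least $c\Lambda^2/(\mu\theta_n^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of (1). Here $E=18.5\Lambda^2/\mu$ and $\Theta\ge\theta_n^2$. By \eqref{tight}, $W_i\ge\theta_n^2-1\ge\frac34\theta_n^2\ge3$. Hence $\rho_i\le2\mu W_i$, and \eqref{energy} gives
\[
\sum_i\rho_i\|e_i\|^2\le4\sum_iW_i\Gamma_i\le4E .
\]
By \eqref{feas}, $\theta_n^2\|A\breve x^n-b\|\le(\sqrt8+1)\sqrt{E/\beta}\le99\Lambda/\mu$. Now apply \eqref{obj}.

\noindent Proof of (2). In \eqref{low} take $R'=\Lambda\varepsilon/\mu\le\Lambda/\mu$. The main term is $\Lambda^2\varepsilon^2/(2\mu)$, and we conclude as before.
\end{proof}

\subsection{Asynchronous accelerated gradient algorithm for \eqref{P2}}
We now let the multiplier play the role of the variable, as in the primal-dual view of acceleration in \cite{LZ}. Assume that the gradients $\nabla F_i(0)$ have been collected. Use \eqref{SB} with $\mu=1/L$, and set $b=-\nabla F(0)$.

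\begin{framed}
\noindent{\bf[Prediction step.]} If $\omega=V_i-W_i>0$, worker $i$ computes
\[
z=\nabla F_i\big(S_i/(1+V_i)\big)-\nabla F_i(0)
\]
and takes $g$ from \eqref{PS}.

\smallskip
\noindent{\bf[Correction step.]} Apply (a) and (b). The iterate is $x^n=S/(1+\Theta)$.
\end{framed}

Thus $x^n$ is the point that the next arriving worker receives.

\begin{theorem}[smooth finite sums]\label{T3}
For every arrival sequence and every $n$, the following hold.
\begin{itemize}
\item[\textnormal{(1)}] For every minimizer $x^*$ of \eqref{P2},
\[
F(x^n)-F(x^*)\le\frac{F(0)-F(x^*)+18L\|x^*\|^2}{(1+\theta_n)^2}.
\]
On $\mathcal F(R,L)$ this is at most $19LR^2/(1+\theta_n)^2$.
\item[\textnormal{(2)}] On $\mathcal F(R,L)$, every clairvoyant algorithm has error $F(\hat x)-F(x^*)$ at least $cLR^2/(1+\theta_n)^2$.
\end{itemize}
\end{theorem}
\begin{proof}
Proof of (1). Put $\tilde F_i=F_i-\ip{\nabla F_i(0)}{\cdot}$, so that $F=\sum_i\tilde F_i-\ip b\cdot$. Fix $i$. For a job evaluated at $x$, with $z=\nabla\tilde F_i(x)$, define
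\[
\bar x=x-\mu z,\qquad\chi=\tilde F_i(x)-\frac\mu2\|z\|^2 .
\]
By \eqref{PS}, $G_i=(1+W_i)\bar x$ after the job is handed in. This also holds initially, with $x=z=0$ and $\chi=F_i(0)$.

Let $\bar x^-$, $\chi^-$ and $W_i^-$ belong to the previous job. The standard inequality
\[
\tilde F_i(x')\ge\tilde F_i(x)+\ip z{x'-x}+\frac\mu2\|\nabla\tilde F_i(x')-z\|^2,
\]
used as in \cite{KF}, and convexity give
\[
\chi\le\chi^-+\ip z{\bar x-\bar x^-},\qquad
\chi\le\tilde F_i(\lambda)+\ip z{\bar x-\lambda}+\frac\mu2\|z\|^2 .
\]
Add these with weights $1+W_i^-$ and $\omega$, and note that $(1+W_i)\bar x-(1+W_i^-)\bar x^-=\omega g$. Summing over the jobs, we obtain for the latest one
\[
(1+W_i)\chi\le F_i(0)+W_i\tilde F_i(\lambda)+Q_i-\ip\lambda{Z_i}.
\]
Let $y=(S-(\Theta-W_i)\lambda)/(1+W_i)$. Smoothness gives $\tilde F_i(y)\le\chi+\|y-\bar x\|^2/(2\mu)$, and $(1+W_i)(y-\bar x)=a_i(\lambda)$. Since $x^n$ is a convex combination of $y$ and $\lambda$,
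\[
(1+\Theta)\tilde F_i(x^n)\le(1+W_i)\tilde F_i(y)+(\Theta-W_i)\tilde F_i(\lambda)
\le F_i(0)+\Theta\tilde F_i(\lambda)+H_i(\lambda).
\]
Summing over $i$ and using \eqref{basic} yields
\[
(1+\Theta)F(x^n)\le F(0)+\Theta F(\lambda)+18L\|\lambda\|^2 .
\]
Take $\lambda=x^*$ and recall that $1+\Theta=(1+\theta_n)^2$.

\noindent Proof of (2). Apply Lemma \ref{Lcert} with $\varepsilon=1/(250(1+\theta_n))$. In \eqref{hard} choose
\[
\xi_i=LR\varepsilon p_i,\qquad\sigma=LR^2\varepsilon^2/m,\qquad\varrho=R,
\]
and let $F_i(x)=\min_y\{h_i(y)+\frac L2\|x-y\|^2\}$. This function is convex and nonnegative, its gradient is $L$-Lipschitz, and an oracle call reduces to one proximal point of $h_i$. At $x^*=ROq$ all $h_i$ vanish, so $x^*$ minimizes $F$ with value zero. Also $F(0)\le m\sigma\le LR^2$. Hence the problem lies in $\mathcal F(R,L)$.

In the last $m$ stages of Lemma \ref{Lhide}, compute and name the points $y_i$ that attain $F_i(\hat x)$. Since $\sum_i\xi_i=0$, with probability $1-O(1/D)$ we have
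\begin{align*}
F(\hat x)&\ge\sum_i\Big[\ip{O\xi_i}{y_i-\hat x}+\frac L2\|y_i-\hat x\|^2\Big]+m\sigma-m\eta(n'+1)\\
&\ge\frac{LR^2\varepsilon^2}2-m\eta(n'+1).
\end{align*}
We conclude as in Theorem \ref{T1}.
\end{proof}

\begin{remark}\rm
Suppose that one worker is at least $\sqrt m$ times slower than all the others, with response time $\tau_1$. By Corollary \ref{Cclock}, the clock at time $T\ge\tau_1$ is of order $T/\tau_1$. A method that works in complete sweeps is subject to the lower bounds for a Gauss--Seidel sequence, whose clock is of order $T/(\sqrt m\tau_1)$. For small target errors, it therefore needs a worst-case time longer by a factor of order $\sqrt m$ on each of the three classes.
\end{remark}

\begin{remark}\rm
In our lower bounds the sequence is fixed before the problem. If the blocks are sampled at random, independently of the problem, and the error is averaged over the sampling, better rates are possible \cite{LZ,WS}. Our upper bounds need no such independence.
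\end{remark}

\section{Conclusions}
We extended the faster prediction-correction framework to arbitrary arrival sequences by replacing its iteration counter with the clock \eqref{clock}. For the convex, strongly convex and smooth classes considered here, this clock determines the best worst-case error for each sequence up to absolute constants, in high dimension and, for \eqref{P1}, once $\theta_n\ge2$. One algorithm per class attains that error at its last iterate without knowing the sequence. It remains open to find the best constants, to obtain a linear-rate analogue, and to decide whether a constant factor still suffices on a network without a coordinator.

\end{document}
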